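# Fewest Possible Buffers: Decentralized Learning Needs Exponentially Many Policy Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Best possible Q-learning (BQL) learns an optimal joint policy without observing the actions of other agents. It relies on a series of replay buffers, each collected under a fixed joint policy, and ideally uses one buffer per joint action. A learner that observes joint actions needs only one buffer in total. We prove that BQL's count is nearly unavoidable. For $N$ agents with two actions each, every fully decentralized algorithm that runs for $T\ge 2^N$ steps needs $\Omega(2^N/(N\log T))$ buffers, already in two-state games. This holds even with stochastic policies, shared randomness, adaptive switching times and signalling through the environment. The bound is tight up to a polynomial in $N$ for all $T$ from about $2^N$ to $2^{2^N}$. For general action sets and polynomially many samples, the optimal count is $|\mathcal A|/\max_i|\mathcal A_i|$ up to logarithmic factors. The proof rests on a multi-party Gaussian correlation inequality.

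## 1 Introduction

In fully decentralized cooperative learning, an agent observes the state, the shared reward and its own action. The transition probabilities it experiences are averages over the policies of its teammates, and they change when those policies change. Jiang and Lu (2023) turn this non-stationarity into a resource. Their algorithm, BQL, freezes the joint policy, fills a buffer, moves to another joint policy, and takes the best expected backup across buffers. They argue that $|\mathcal A|=|\mathcal A_i|\times|\mathcal A_{-i}|$ buffers ideally suffice, with a sample complexity similar to that of joint Q-learning.

Joint Q-learning, however, can work from a single buffer collected under the uniform policy. It is natural to ask whether decentralized agents could also use a few large buffers in place of exponentially many small ones. Counting joint actions does not settle this, because one stochastic policy tries them all. Nor is information missing: after one uniform buffer, the agents' records together determine the model. The records are merely held by different agents, who can signal to each other through their policies.

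We prove a lower bound for all such strategies. In a two-state game whose best joint action leads by $1/(144N^2)$, finding that action in $T$ steps with probability $2/3$ requires

$$M\ \ge\ \frac{|\mathcal A|}{1500\,\big(\sum_i|\mathcal A_i|\big)\,\ln(T|\mathcal A|)}$$

buffers in the worst case (Theorem 2.5). The proof hides the best joint action in an ***invisible perturbation***, one that leaves every agent's transition probabilities unchanged in every buffer. It then shows that few policy changes carry too little communication to locate the perturbation.

Two algorithms show that the bound is nearly tight. The first uses $2|\mathcal A|/\max_i|\mathcal A_i|$ buffers (Theorem 2.6). So for the agent with the most actions, the factor $|\mathcal A_i|$ in BQL's count can be removed, while the factor $|\mathcal A_{-i}|$ essentially cannot. The second shows that the dependence on $\ln T$ is real: with binary actions, the optimal count is $2^N/\ln T$ up to a polynomial in $N$ (Theorem 2.8). Polynomially many buffers are therefore achievable, but only with doubly exponentially many samples.

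## 2 Method

### 2.1 Preliminaries

There are $N\ge2$ agents with finite action sets $\mathcal A_i$, each of size at least two. Write
$$\mathcal A=\prod_i\mathcal A_i,\qquad K=|\mathcal A|,\qquad D=\sum_i|\mathcal A_i|,$$
so that $4\le D\le K$. The environment has a finite state space $\mathcal S$, transitions $P(s'|s,a)$, a shared reward $R(s,s')\in[0,1]$ and a discount $\gamma<1$. The optimal joint action-value function is $Q$.

**Algorithms.** A fully decentralized algorithm runs for $T$ steps. Before step $t$, agent $i$ chooses a stochastic policy $\pi_i^t(\cdot|\cdot)$. The choice may be any function of a shared random seed, a private seed, and the agent's *local history*, which consists of all states so far and its own past actions, in order. The agents then draw their actions independently from $\pi_i^t(\cdot|s_t)$. At the end, each agent outputs a deterministic policy from the same information. Memory and computation are unlimited, and different agents may run different programs.

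A ***buffer*** is a maximal interval of steps on which the joint policy $\pi^t=(\pi_i^t)_i$ is constant. Thus $M$ buffers means $M-1$ policy changes. Changes driven by the clock or by the shared seed count like any other. Each epoch of tabular BQL contributes at most one buffer. A run *solves a game with $M$ buffers* if it has at most $M$ buffers and its output is an optimal joint policy.

**Two-state games.** A function $f:\mathcal A\to[0,1]$ defines the game
$$\mathcal S=\{0,1\},\qquad P_f(1|s,a)=f(a),\qquad R(s,s')=s',\qquad s_1=0.$$
Here $Q(s,a)=f(a)+\frac{\gamma}{1-\gamma}\max f$. Set
$$\Delta=\frac1{144N^2}.$$
Let $\mathcal F$ be the set of $f:\mathcal A\to[\frac14,\frac34]$ for which one joint action exceeds all others by at least $\Delta$. Each game in $\mathcal F$ has a unique optimal joint policy, as the analysis of BQL assumes.

We write $x_+=\max(x,0)$ and use the convention $0\ln(1/0)=0$.

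### 2.2 Transcripts

An agent's observations can affect its teammates only through its choice of policies. We therefore treat the sequence of policies as a communication transcript.

Fix $M$ and $T$, and consider two-state games. If a run has at most $M$ buffers, its *transcript* $\tau$ is the sequence $\pi^1,\dots,\pi^T$ followed by the joint action output for state $0$. Otherwise, the transcript is the sequence of policies up to the first entry of buffer $M+1$. In that case we regard the run as stopped just before that entry is executed. Let $\mathbb P_f(\tau)$ be the probability of $\tau$ in game $f$.

**Lemma 2.1.** *Any algorithm can be modified, losing at most $1/K$ in its probability of solving any game with $M$ buffers, so that the following holds for each fixed value of the seeds.*

1. *All transcripts lie in a set $\mathcal T$ with $\ln|\mathcal T|\le13MD\ln(TK)$.*
2. *For each $\tau\in\mathcal T$, we have $\mathbb P_f(\tau)=\mathbb E\prod_iq_i$. Here $q_i\in\{0,1\}$ is a function of agent $i$'s local history that does not depend on $f$, and the expectation is over a trajectory of game $f$ under the fixed sequence of policies executed in $\tau$.*

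*Proof.* Let $J=TDK$. Each agent computes its policy as before, but executes a version rounded by a fixed rule to multiples of $1/J$, with each entry moving by at most $1/J$. The original and modified trajectories can be coupled to agree with probability at least $1-TD/J=1-1/K$. When they agree, rounding does not increase the number of buffers.

A transcript is specified by one joint action and $M+1$ pairs, each consisting of a starting step and a rounded joint policy, with repetition if necessary. Hence
$$|\mathcal T|\le K\big(T(J+1)^{2D}\big)^{M+1}.$$
Since $J+1\le(TK)^3$ and $D\ge4$, the first claim follows.

Let $q_i$ indicate that agent $i$, given its local history, makes all the choices that $\tau$ records for it. A trajectory produces $\tau$ exactly when every $q_i$ equals one. Such a trajectory has the same probability under the algorithm as under the fixed sequence of policies. This gives the second claim. ∎

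### 2.3 A Gaussian Inequality

We need to control how the expectation of a product $\prod_iq_i$ responds to correlations between agents. We begin with Gaussian observations.

Let $(X_t,Y_t)$, $t=1,\dots,T$, be independent pairs of jointly Gaussian standard variables, where pair $t$ has correlation $\rho_t$. Assign each of the $2T$ variables to an agent, with $X_t$ and $Y_t$ going to different agents. Let $q_i$ be a measurable $[0,1]$-valued function of agent $i$'s variables, and set $p(\rho)=\mathbb E_\rho\prod_iq_i$.

**Lemma 2.2.** *If $\rho^1,\dots,\rho^n\in\mathbb R^T$ satisfy $\sum_k(\rho^k_t)^2\le\frac14$ for every $t$, then*
$$\sum_{k=1}^n\Big(p(0)-\sqrt{p(\rho^k)\,p(-\rho^k)}\Big)_+\ \le\ p(0)\ln\frac1{p(0)}.$$

The inequality has no dependence on $T$, $N$ or $n$. Its proof uses the formula of Boué and Dupuis (1998). For a standard Brownian motion $W$ in $\mathbb R^d$ and a bounded measurable $\psi:\mathbb R^d\to\mathbb R$,
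$$\ln\mathbb Ee^{\psi(W(1))}=\sup_u\ \mathbb E\Big[\psi\Big(W(1)+\int_0^1u\,d\theta\Big)-\frac12\int_0^1|u|^2d\theta\Big].\tag{1}$$
The supremum is over square-integrable controls that are progressively measurable for the augmented filtration of $W$.

*Proof.* By bounded convergence, we may assume that each $q_i$ is bounded away from zero. Put $\psi_i=\ln q_i\le0$. Realize the $2T$ variables as $W(1)$, where $W$ is a Brownian motion with their covariance matrix $\Sigma_\rho$. For every $\rho$, the part $W_i$ belonging to agent $i$ is a standard Brownian motion.

Fix $\eta>0$. Since $\ln p(0)=\sum_i\ln\mathbb Eq_i$, formula (1) provides controls $u_i$, each a non-anticipating functional of $W_i$ alone, such that
$$\sum_i\mathbb E\Big[\psi_i\Big(W_i(1)+\int_0^1 u_i\,d\theta\Big)-\frac12\int_0^1|u_i|^2d\theta\Big]\ge\ln p(0)-\eta.\tag{2}$$
We use these same functionals for every $\rho$, so the law of each pair $(W_i,u_i)$ does not depend on $\rho$.

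Let $\alpha_t(\theta)$ and $\beta_t(\theta)$ be the components of $u=(u_i)_i$ in the directions of $X_t$ and $Y_t$. Put $e_t(\theta)=\frac12\mathbb E[\alpha_t^2+\beta_t^2]$. As $\psi_i\le0$, inequality (2) gives
$$\sum_t\int_0^1e_t\,d\theta\le\ln\frac1{p(0)}+\eta.\tag{3}$$

Now let $\|\rho\|_\infty\le\frac12$. Apply (1) to the standard Brownian motion $\Sigma_\rho^{-1/2}W$ with the control $\Sigma_\rho^{-1/2}u$. Together with (2), this yields
$$
\begin{aligned}
\ln p(\rho)&\ge\ln p(0)-\eta-\frac12\mathbb E_\rho\int_0^1u^\top(\Sigma_\rho^{-1}-I)u\,d\theta\\
&=\ln p(0)-\eta-\sum_t\int_0^1\frac{\rho_t^2e_t-\rho_t\,\mathbb E_\rho[\alpha_t\beta_t]}{1-\rho_t^2}\,d\theta .
\end{aligned}
$$
Average this over $\rho$ and $-\rho$. With $d_t(\rho)=\frac12\big|\mathbb E_\rho[\alpha_t\beta_t]-\mathbb E_{-\rho}[\alpha_t\beta_t]\big|$, we get
$$\Big(\ln\frac{p(0)}{\sqrt{p(\rho)p(-\rho)}}\Big)_+\le\eta+\frac43\sum_t\int_0^1\big(\rho_t^2e_t+|\rho_t|\,d_t(\rho)\big)d\theta.\tag{4}$$

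To bound $d_t$, fix $t$ and $\theta$. The variables $\alpha_t(\theta)$ and $\beta_t(\theta)$ are functionals of $W_i$ and $W_j$ for some $i\ne j$, and they are square-integrable for almost every $\theta$. Let $W_{i,r}$ be agent $i$'s coordinate in pair $r$. Itô's representation theorem gives
$$\alpha_t=\mathbb E\alpha_t+\sum_r\int F_r\,dW_{i,r},\qquad \beta_t=\mathbb E\beta_t+\sum_r\int H_r\,dW_{j,r}.$$
The integrands are functionals of $W_i$ and $W_j$ respectively. An integrand is taken to be zero when the agent holds no coordinate of pair $r$. It follows that
$$\big|\mathbb E_\rho[\alpha_t\beta_t]-\mathbb E\alpha_t\,\mathbb E\beta_t\big|=\Big|\sum_r\rho_r\,\mathbb E_\rho\!\int F_rH_r\Big|\le\sum_r|\rho_r|\,b_r,$$
where $b_r=\frac12\mathbb E\int(F_r^2+H_r^2)$. The numbers $b_r$ do not depend on $\rho$, and $\sum_rb_r\le e_t$ by the Itô isometry. Hence $d_t(\rho)\le\sum_r|\rho_r|b_r$, and by Cauchy–Schwarz,
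$$\sum_k|\rho_t^k|\,d_t(\rho^k)\le\sum_rb_r\sum_k|\rho^k_t||\rho^k_r|\le\frac{e_t}4 .$$

Sum (4) over $\rho=\rho^1,\dots,\rho^n$ and use (3). The total is at most $n\eta+\frac23\big(\ln\frac1{p(0)}+\eta\big)$. Letting $\eta\to0$ and using $1-x\le\ln(1/x)$ completes the proof. ∎

### 2.4 Invisible Perturbations

Let $\pi=\prod_i\pi_i$ be a product distribution on $\mathcal A$. We call $w:\mathcal A\to\mathbb R$ *invisible under $\pi$* if
$$\sum_a\pi(a)\,\mathbf 1\{a_i=b\}\,w(a)=0\qquad\text{for all } i \text{ and all } b\in\mathcal A_i.\tag{5}$$
Under $\pi$, each agent then experiences the same transition probabilities in the games $f$ and $f\pm w$. We consider families $w_1,\dots,w_n$ that satisfy
$$\Big(\sum_kw_k(a)^2\Big)^{1/2}\le\frac1{32N^2}\qquad\text{for all }a.\tag{6}$$

The next lemma shows that, after some information is made public, such a perturbation changes only the correlation of two Gaussians.

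**Lemma 2.3.** *Let $f$ take values in $[\frac14,\frac34]$, and let $w_1,\dots,w_n$ be invisible under $\pi$ and satisfy (6). There are a finitely valued random label $z$, numbers $\rho^k(z)$ with $\sum_k\rho^k(z)^2\le\frac14$, and a map $(z,X,Y)\mapsto(a,s')$ with the following properties.*

1. *The label determines $s'$, two agents $i<j$, and the actions of all other agents. The action $a_i$ depends only on $(z,X)$, and $a_j$ only on $(z,Y)$.*
2. *If, given $z$, the standard Gaussian pair $(X,Y)$ has correlation $\varsigma\rho^k(z)$, where $\varsigma\in\{-1,0,1\}$, then $a\sim\pi$ and $\Pr(s'=1|a)=f(a)+\varsigma w_k(a)$.*

*Neither the law of $z$ nor the map depends on $k$ or $\varsigma$.*

*Proof.* Let $E_l$ average coordinate $l$ under $\pi_l$, and let $\nabla_l=I-E_l$. Expand $w_k=\prod_l(E_l+\nabla_l)w_k$, as in the Hoeffding decomposition. By (5), the terms with fewer than two factors $\nabla$ vanish on the support of $\pi$. Group the remaining terms by their first two such factors. On that support,
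$$w_k=\sum_{i<j}\nabla_i\nabla_jw_k^{ij},\qquad w_k^{ij}=\Big(\prod_{l<j,\ l\ne i}E_l\Big)w_k.\tag{7}$$
By Jensen's inequality, each family $(w_k^{ij})_k$ also satisfies (6).

The label records a fair coin, followed by one of two kinds of data.

*Heads.* Draw $(a,s')$ with probability $2\pi(a)\big(P_f(s'|a)-\frac14\big)$ and put it in the label. Take $(i,j)=(1,2)$ and $\rho^k(z)=0$, and ignore $X$ and $Y$.

*Tails.* Independently draw a uniform $s'\in\{0,1\}$, a uniform pair $i<j$, and $x^+,x^-\sim\pi$. Put these in the label. For signs $\xi,\zeta$, let $x^{\xi\zeta}$ be the joint action with coordinates $x_i^\xi$ and $x_j^\zeta$ that agrees with $x^+$ elsewhere. Set $a=x^{\xi\zeta}$ for $\xi=\operatorname{sgn}X$ and $\zeta=\operatorname{sgn}Y$. Define
$$h_k(z)=4\binom N2(2s'-1)\sum_{\xi,\zeta=\pm1}\xi\zeta\,w_k^{ij}(x^{\xi\zeta}),\qquad \rho^k(z)=\sin\big(h_k(z)\arcsin1\big).$$
By (6) and the triangle inequality, $(\sum_kh_k^2)^{1/2}\le\frac14$. Since $|\rho^k|\le2|h_k|$, we have $\sum_k(\rho^k)^2\le\frac14$.

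For standard Gaussians with correlation $\rho$, Sheppard's formula states that $\mathbb E[\operatorname{sgn}X\operatorname{sgn}Y]=\arcsin\rho/\arcsin1$. So under correlation $\varsigma\rho^k$, the signs equal $(\xi,\zeta)$ with probability $(1+\varsigma h_k\xi\zeta)/4$.

Fix $s',i,j,\xi,\zeta$. Then $x^{\xi\zeta}\sim\pi$, and averaging over the two unused actions $x_i^{-\xi},x_j^{-\zeta}$ gives
$$\mathbb E\big[h_k\xi\zeta\mid x^{\xi\zeta}=a\big]=4\binom N2(2s'-1)\,\nabla_i\nabla_jw_k^{ij}(a).$$
By (7), the probability of tails together with the outcome $(a,s')$ is therefore
$$\pi(a)\Big(\frac14+\varsigma(2s'-1)w_k(a)\Big).$$
Heads contributes $\pi(a)\big(P_f(s'|a)-\frac14\big)$. The sum is $\pi(a)P_{f+\varsigma w_k}(s'|a)$, as required. ∎

Applying this at every step transfers the Gaussian inequality to transcripts.

**Lemma 2.4.** *Fix the seeds and a transcript $\tau$ as in Lemma 2.1. Let $f$ take values in $[\frac14,\frac34]$. Suppose $w_1,\dots,w_n$ satisfy (6) and are invisible under $\pi^t(\cdot|s)$ for both states $s$ and every policy $\pi^t$ executed in $\tau$. Then*
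$$\sum_k\Big(\mathbb P_f(\tau)-\sqrt{\mathbb P_{f+w_k}(\tau)\,\mathbb P_{f-w_k}(\tau)}\Big)_+\le\mathbb P_f(\tau)\ln\frac1{\mathbb P_f(\tau)}.$$

*Proof.* Generate step $t$ by Lemma 2.3 with $\pi=\pi^t(\cdot|s_t)$. Each label determines the next state. Hence the whole sequence of labels $\mathbf z$ can be drawn before any Gaussian, and its law does not depend on $k$ or $\varsigma$.

Given $\mathbf z$, each agent's local history is a function of its own Gaussians. By Lemma 2.1,
$$\mathbb P_{f+\varsigma w_k}(\tau)=\mathbb E_{\mathbf z}\,p_{\mathbf z}(\varsigma\rho^k),$$
where $p_{\mathbf z}$ and $\rho^k=\rho^k(\mathbf z)$ satisfy the assumptions of Lemma 2.2. By Cauchy–Schwarz,
$$\sqrt{\mathbb P_{f+w_k}(\tau)\,\mathbb P_{f-w_k}(\tau)}\ge\mathbb E_{\mathbf z}\sqrt{p_{\mathbf z}(\rho^k)\,p_{\mathbf z}(-\rho^k)}.$$
The convexity of $x\mapsto x_+$ and Lemma 2.2 now bound the sum in the statement by $\mathbb E_{\mathbf z}\big[p_{\mathbf z}(0)\ln\frac1{p_{\mathbf z}(0)}\big]$. The concavity of $x\ln(1/x)$ finishes the proof. ∎

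### 2.5 Fewest Possible Buffers

Raising a single entry of $f$ is generally visible. We therefore add a Gaussian background that absorbs the visible part. That part depends on the policies, which are chosen adaptively, so we make a separate change of variables for each transcript.

**Theorem 2.5.** *For all $M,T\ge1$ and every fully decentralized algorithm that runs for $T$ steps, there is a game in $\mathcal F$ that it solves with $M$ buffers with probability at most*
$$\frac{1000\,MD\ln(TK)}{K}.$$

*Proof.* Modify the algorithm by Lemma 2.1 and fix its seeds.

*The hard games.* Choose $n=\lfloor K/2\rfloor\ge K/3$ disjoint pairs of joint actions. Let $v_k\in\mathbb R^{\mathcal A}$ equal $+1$ and $-1$ on the two members of pair $k$, and zero elsewhere. The vectors $v_k/\sqrt2$ are orthonormal.

Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$ on $\mathbb R^{\mathcal A}$, with $\sigma^2=\Delta^2/(16\ln K)$. Put $\mathcal B=[-\Delta,\Delta]^{\mathcal A}$ and $\mathcal B_0=[-\Delta/2,\Delta/2]^{\mathcal A}$. A union bound gives $\int_{\mathcal B_0}\varphi\ge1-2/K$.

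For $g'\in\mathcal B$, both games $\frac12+g'\pm3\Delta v_k$ belong to $\mathcal F$ and have their best joint action in pair $k$. Define
$$I_k(\tau)=\frac12\sum_\pm\int_{\mathcal B}\varphi(g')\,\mathbb P_{\frac12+g'\pm3\Delta v_k}(\tau)\,dg'.$$
Let $\Phi$ be the algorithm's failure probability, averaged over $k$ and the sign and integrated against $\varphi$ on $\mathcal B$. A transcript outputs at most one joint action, so it is a failure for at least $n-1$ values of $k$. Let $\mathcal K_\tau$ be a set of $n-1$ such values. Then
$$\Phi\ge\frac1n\sum_\tau\sum_{k\in\mathcal K_\tau}I_k(\tau).\tag{8}$$

*Visible and invisible parts.* Fix $\tau$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $a\mapsto\pi^t(a|s)\mathbf 1\{a_i=b\}$, over all executed policies $\pi^t$ and all $s,i,b$. This span has dimension at most $2MD$. Write
$$3\Delta v_k=c_k+w_k,\qquad c_k=3\Delta\,\Pi v_k,\qquad w_k=3\Delta(I-\Pi)v_k.$$
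Each $w_k$ is invisible under all the executed policies. If $\delta_a$ is the coordinate vector of $a$, Bessel's inequality gives
$$\sum_kw_k(a)^2=9\Delta^2\sum_k\langle v_k,(I-\Pi)\delta_a\rangle^2\le18\Delta^2,$$
so (6) holds. Also, $\sum_k|\Pi v_k|^2\le2\operatorname{tr}\Pi\le4MD$. The numbers $x_k=|c_k|^2/(2\sigma^2)$ therefore satisfy
$$\sum_kx_k\le288\,MD\ln K.\tag{9}$$

*The change of variables.* For $g\in\mathcal B_0$, abbreviate
$$P^0=\mathbb P_{\frac12+g}(\tau),\qquad P_k^\pm=\mathbb P_{\frac12+g\pm w_k}(\tau),\qquad y_k=\Big(P^0-\sqrt{P_k^+P_k^-}\Big)_+.$$
We claim that
$$I_k(\tau)\ge\int_{\mathcal B_0}\varphi(g)\big(P^0-x_kP^0-y_k\big)dg.\tag{10}$$

If $|c_k|>\Delta/2$, then $x_k>2\ln K>1$, and the right side is nonpositive. Otherwise, substitute $g'=g\mp c_k$, which maps $\mathcal B_0$ into $\mathcal B$. We have
$$\sqrt{\varphi(g-c_k)\,\varphi(g+c_k)}=e^{-x_k}\varphi(g).$$
The inequality between arithmetic and geometric means then gives
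$$I_k(\tau)\ge\int_{\mathcal B_0}\frac{\varphi(g-c_k)P_k^++\varphi(g+c_k)P_k^-}2\,dg\ge\int_{\mathcal B_0}\varphi(g)\,e^{-x_k}(P^0-y_k)\,dg.$$
Since $1-x_k\le e^{-x_k}\le1$, this proves (10).

*Summing.* Lemma 2.4 gives $\sum_ky_k\le P^0\ln(1/P^0)$. For fixed $g$, the numbers $P^0$ form a probability distribution over $\tau\in\mathcal T$, whose entropy is at most $\ln|\mathcal T|$. Combining (8), (9) and (10),
$$\Phi\ge\int_{\mathcal B_0}\varphi(g)\Big(1-\frac{1+288MD\ln K+\ln|\mathcal T|}n\Big)dg\ge1-\frac{5+903\,MD\ln(TK)}K.$$

This holds for every value of the seeds, and hence on average over them. The weights defining $\Phi$ have total mass at most one, so some game in $\mathcal F$ has at least this failure probability. Undoing the rounding costs a further $1/K$, and the theorem follows. ∎

### 2.6 Matching Algorithms

The upper bounds hold for general games under a coverage assumption: every transition probability is at least $\mu>0$. In particular, $|\mathcal S|\le1/\mu$. The games in $\mathcal F$ satisfy this with $\mu=\frac14$. The agents know $R$, $\gamma$ and $\mu$, and $O_*$ hides factors polynomial in $1/\mu$ and $1/(1-\gamma)$. A policy is $\varepsilon$-optimal, for $0<\varepsilon\le1$, if its value is within $\varepsilon$ of the optimum at every state.

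We use two standard facts.

- If every row of an estimated model has $\ell_1$ error at most $\varepsilon(1-\gamma)^2/2$, then an optimal policy of that model is $\varepsilon$-optimal. This is the simulation lemma.
- In a buffer of length $O\big((m+\ln\frac1\delta)/(\mu\,\pi(a|s))\big)$, the pair $(s,a)$ is visited $m$ times with probability at least $1-\delta$. The successor states at successive visits are independent samples from $P(\cdot|s,a)$.

By Hoeffding's inequality, a learner that sees joint actions thus obtains an $\varepsilon$-optimal policy with probability $0.98$ from *one* uniform buffer of length
$$T_0(\varepsilon)=O_*(K\varepsilon^{-2}\ln K).\tag{11}$$

The first decentralized algorithm uses an agreed enumeration of joint actions, as in Brafman and Tennenholtz (2003), but leaves one agent out of the enumeration. Let agent $1$ have the largest action set.

> **Algorithm 1: Two passes**
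>
> 1. Agent $1$ plays uniformly. The others go through $\mathcal A_{-1}$ in an agreed order, holding each element at all states for one buffer.
> 2. Agent $1$ estimates the full model, computes an optimal deterministic joint policy for it, and keeps its own component $\hat\pi_1$.
> 3. Agent $1$ plays $\hat\pi_1$, while the others go through $\mathcal A_{-1}$ again.
> 4. The others estimate and solve the model in which agent $1$ is fixed to $\hat\pi_1$, using a common tie-breaking rule. Every agent outputs its own component.

**Theorem 2.6.** *Algorithm 1 outputs an $\varepsilon$-optimal joint policy with probability at least $0.9$, using at most $2K/\max_i|\mathcal A_i|$ buffers and $O_*(K\varepsilon^{-2}\ln K)$ steps.*

*Proof.* Give each buffer length $O_*(|\mathcal A_1|\varepsilon^{-2}\ln K)$. In the first pass, agent $1$ knows every joint action. So with probability $0.98$, $\hat\pi_1$ is part of an $\varepsilon/2$-optimal joint policy.

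In the second pass, all other agents know $a_{-1}$ and see the same states. They therefore compute the same policy. With probability $0.98$, it is within $\varepsilon/2$ of the best completion of $\hat\pi_1$. ∎

This result does not need a unique optimum. When $T$ is polynomial in $K$, its buffer count matches Theorem 2.5 within a factor $O(N\ln K)=O(\ln^2K)$.

To use fewer buffers, the agents can encode their action records in the digits of their mixing probabilities.

**Lemma 2.7.** *Suppose all action sets are $\{0,1\}$, and at each state one joint action exceeds all others in $Q$-value by at least a known $\varepsilon\in(0,1]$. For every integer $L\ge1$, some algorithm finds the optimal joint policy with probability at least $0.9$, with*
$$M\le1+N\Big(2+\Big\lceil\frac{T_0(\varepsilon/2)}L\Big\rceil\Big),\qquad \ln T=O\Big(L+N\ln N+\ln\frac1{\varepsilon\mu(1-\gamma)}\Big).$$

*Proof.* Collect one uniform buffer of length $T_0(\varepsilon/2)$. Under the gap assumption, a deterministic $\varepsilon/2$-optimal policy is optimal. By (11), it suffices for every agent to broadcast its $T_0(\varepsilon/2)$ action bits.

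*Finding a channel.* Fix a state $s_0$. For $y\in[0,1]^N$, let $F(y)\in\mathbb R^{\mathcal S}$ be the next-state distribution at $s_0$ when each agent $j$ plays action $1$ with probability $y_j$. The slope
$$b_i(y_{-i})=F(1,y_{-i})-F(0,y_{-i})$$
is affine in each coordinate. When $y_{-i}$ is the optimal action of the other agents at $s_0$, the gap forces $\|b_i\|_1\ge\varepsilon(1-\gamma)$. Some entry of $b_i$ then has absolute value at least $\varepsilon(1-\gamma)\mu$.

Each agent $j$ draws $y_j$ uniformly from $[0,1]$. Put $\kappa=1/(200N^2)$. If an affine function on $[0,1]$ has absolute value $v>0$ at an endpoint, its absolute value is below $\kappa v$ on a set of length at most $2\kappa/(1-\kappa)\le4\kappa$. Apply this while replacing the optimal actions by the $y_j$, one coordinate at a time. With probability at least $1-4\kappa N^2=0.98$, every $i$ satisfies
$$\|b_i(y_{-i})\|_\infty\ge b:=\kappa^N\varepsilon(1-\gamma)\mu.$$

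*Sending the bits.* The agents take turns. During the turn of agent $i$, every $j\ne i$ uses probability $y_j$ at all states. Agent $i$ uses probability $x=0$ for one buffer and $x=1$ for one buffer. Then, for each $L$-bit word $m$ of its record, it uses $x=m2^{-L}$ for one buffer.

Let $\eta=b\,2^{-L}/32$. Buffers of length $O\big(\mu^{-1}\eta^{-2}\ln(M/\mu)\big)$ let everyone estimate all the vectors $F(x,y_{-i})$ to entrywise error $\eta$, with probability $0.98$.

To decode, choose the next state whose estimated slope $\hat b=\hat F(1)-\hat F(0)$ is largest in absolute value. For that state, $|\hat b|\ge b/2$. Since $F$ is affine in $x$,
$$\Big|\frac{\hat F(x)-\hat F(0)}{\hat b}-x\Big|\le\frac{2\eta}{b/2}=\frac{2^{-L}}8.$$
Rounding recovers every word. Adding up the buffers and their lengths gives the stated bounds. ∎

Let $M^*(N,T)$ be the least $M$ for which some $T$-step algorithm solves each binary-action game in $\mathcal F$ with $M$ buffers, with probability at least $2/3$. The preceding results determine it up to a polynomial in $N$.

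**Theorem 2.8.** *There is an absolute constant $C$ such that, whenever $CN^52^N\le T\le2^{2^N}$,*
$$\frac1{6000N}\cdot\frac{2^N}{\ln T}\ \le\ M^*(N,T)\ \le\ CN^6\cdot\frac{2^N}{\ln T}.$$

*Proof.* The lower bound is Theorem 2.5 with $D=2N$ and $\ln(TK)\le2\ln T$.

For the upper bound, optimal policies in $\mathcal F$ do not depend on $\gamma$, so take $\gamma=\frac12$. Then $T_0(\Delta/2)=O(N^52^N)$. If $\ln T$ exceeds a large constant times $N\ln N$, apply Lemma 2.7 with $\varepsilon=\Delta$ and $L=\lfloor c\ln T\rfloor$ for a small constant $c$. This uses $O(N+N^62^N/\ln T)$ buffers, and the second term dominates because $\ln T\le2^N$. Otherwise, Theorem 2.6 with $\varepsilon=\Delta/2$ uses $2^N=O(2^NN\ln N/\ln T)$ buffers. In both cases, any unused steps extend the last buffer. ∎

## 3 Related Work

The distinction between independent and joint-action learners goes back to Claus and Boutilier (1998). In deterministic environments, the optimistic update of Lauer and Riedmiller (2000) learns $\max_{a_{-i}}Q$ from a single exploratory policy. For stochastic environments, Jiang and Lu (2023) introduce the buffer series studied here, and Yongacoglu et al. (2022) also hold policies fixed over phases. Brafman and Tennenholtz (2003), Chang et al. (2021) and Xu et al. (2026) give efficiency or regret guarantees with unobserved actions. We know of no earlier lower bound showing that hiding actions forces exponentially many policy changes.

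In single-agent learning, switching-cost lower bounds that are linear in the number of actions assume deterministic policies (Bai et al., 2019; Qiao et al., 2022). By (11), stochastic policies remove that obstacle in our games when joint actions are observed. Qiao and Wang (2024) study low adaptivity in self-play, and Xiong and Singh (2026) bound the communication rounds needed to reach equilibria. Lower bounds for expected-payoff queries (Babichenko, 2016) and matrix-vector queries (Rashtchian et al., 2021) concern learners that receive only averages. They do not cover agents that keep time-aligned samples, as Lemma 2.7 illustrates. Hiding a spike in Gaussian noise is a standard device against linear measurements (Price and Woodruff, 2013). Signalling through actions is familiar from multi-player bandits (Boursier and Perchet, 2019).

The closest predecessor of Lemma 2.2 is the two-party noise correlation inequality of Chakrabarti and Regev (2012), from which we take the idea of averaging over $\rho$ and $-\rho$. For two even functions and a single correlation, Nakamura and Tsuji (2024) prove a sharp dimension-free inequality. Our argument needs many parties and a sum over many correlation patterns. The use of (1) to prove such inequalities follows Borell (2000) and Lehec (2014). Hadar et al. (2019) bound the communication needed to estimate one correlation from unlimited samples of a fixed source. In our setting, the parties also choose the source adaptively.

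## 4 Consequences

### 4.1 Best Possible Values

The best possible operator is designed to learn $Q_i(s,a_i)=\max_{a_{-i}}Q(s,a_i,a_{-i})$. In a game from $\mathcal F$, if every agent estimates $Q_i$ with error below $\Delta/2$, then the greedy joint policy is optimal. By Theorem 2.5, every fully decentralized implementation that reaches this accuracy on $\mathcal F$ with probability $2/3$ needs at least $K/(1500D\ln(TK))$ buffers. This applies to any further simplification of the operator and to any way of storing experience, since only policy changes are counted.

### 4.2 Constant Gap

For a fixed number of agents, $\Delta$ is a constant. For example, two agents with $A$ actions each need $\Omega(A/\ln(TA))$ buffers at gap $1/576$, and $2A$ buffers suffice. For many agents, a constant gap still gives nearly the full exponent.

**Corollary 4.1.** *Let $2\le G\le N$. For $N$ agents with binary actions, solving every two-state game of gap at least $1/(144G^2)$ with probability $2/3$ requires*
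$$M\ge\frac{2^{(1-1/G)N}}{3000\,G\ln(2^NT)}.$$

*Proof.* Merge the agents into $G$ nonempty groups of size at most $\lceil N/G\rceil$. Each group can simulate its members, with the same number of buffers. Apply Theorem 2.5 to the resulting $G$ agents, for which $D\le2G\,2^{N/G}$. ∎

### 4.3 Regret

A learner that sees joint actions achieves regret $o(T)$ on $\mathcal F$ with two buffers, by exploring and then committing. Decentralized agents with too few buffers lose a fixed amount per step.

**Corollary 4.2.** *If an algorithm always uses at most $K/(2000D\ln(TK))$ buffers, then in some game $f\in\mathcal F$,*
$$\mathbb E\sum_{t=1}^T\big(\max f-f(a_t)\big)\ge\frac{\Delta T}2.$$

*Proof.* Use the shared seed to select a uniformly random step, and let each agent output, for both states, the action it played at that step. By Theorem 2.5, in some game this joint action is suboptimal with probability at least $\frac12$. Every suboptimal joint action loses at least $\Delta$. ∎

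## 5 Conclusion

Non-stationarity is necessary for every fully decentralized algorithm that finds the team optimum in stochastic environments. With polynomially many samples, the required number of buffers is $|\mathcal A|/\max_i|\mathcal A_i|$ up to logarithmic factors. With binary actions, more samples reduce this number only in proportion to their logarithm, up to a polynomial in $N$. We leave open the exact polynomial in Theorem 2.8, whether the same bound holds at a gap independent of $N$, and the sharp dependence on $T$ for large action sets.
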